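\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title[Traffic bans or a phase-out date?]{Traffic bans or a phase-out date? Efficient policies for the switch to an electric vehicle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare policies for the adoption of an electric vehicle in the real options model of Falbo, Ferrari, Rizzini and Schmeck. The opportunity cost of driving a fossil-fueled vehicle is an Ornstein--Uhlenbeck process with speed $b\ge0$, and the owner discounts at rate $\rho$. The policymaker commits to deterministic schedules for the purchase incentive (nonincreasing in present value) and for the frequency of traffic bans, and possibly to a phase-out date. Bans matter only through the cost they impose. We prove that, if the initial opportunity cost has a log-concave distribution function, every policy is dominated by one without bans. The owner's expected cost stays the same, and there is no increase in expected public spending, in the expected switching time, or in expected emissions discounted at any rate $r\in[0,\rho+b]$. Counterexamples show that neither log-concavity nor the bound $\rho+b$ can be relaxed. For arithmetic and geometric Brownian costs, with $r=\rho$, a constant purchase price, no incentive and the analogous log-concavity, a single phase-out date also dominates every finite dynamic menu of bans and dates.
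\end{abstract}

\maketitle

\section{Introduction}

Governments that want drivers to give up fossil-fueled vehicles often use three measures. They pay a purchase incentive, they keep such vehicles off the road on certain days, and they announce a date after which such vehicles may no longer be used. The first measure costs public money. The other two impose a loss on drivers that nobody collects.

Falbo, Ferrari, Rizzini and Schmeck \cite{FFRS} study the first two measures in a real options model. An owner observes the fluctuating opportunity cost of driving on fossil fuel and chooses when to buy an electric vehicle. For a constant incentive and a constant frequency of bans, those authors find the optimal threshold and calibrate a mean-reverting specification to Italian data. They show that both instruments shorten the expected switching time, and conclude that a policymaker has to balance the two. They do not determine which combinations are efficient.

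\vspace{0.25cm}

\emph{Our work.} We let both instruments vary deterministically over time, with an incentive whose present value does not increase, and we allow a phase-out date. The opportunity cost is an Ornstein--Uhlenbeck process with speed $b\ge0$. Its initial value has a log-concave distribution function; a known initial value is a special case.

Our main result, Theorem \ref{main}, says that traffic bans are then never needed to promote adoption. Given any policy, deduct the accumulated cost of the bans from the incentive, cancel the bans, and announce the phase-out date that leaves the owner's expected cost unchanged. Neither public spending nor the expected switching time increases. The same holds for emissions discounted at any rate $r\in[0,\rho+b]$, where $\rho$ is the owner's discount rate. For $r<\rho+b$ the improvement is strict whenever the owner was actually exposed to bans.

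Theorem \ref{sharp} shows that the two main hypotheses are sharp. For every distribution function that is not log-concave, the conclusion fails for some volatility and some path of the purchase price. For every $r>\rho+b$, it fails for some log-concave distribution function. Theorem \ref{menu} treats schemes without incentives in which the owner repeatedly chooses among ban schedules and personal deadlines. At the rate $r=\rho+b$, one common date dominates all of them. The analogous statement holds at $r=\rho$ for geometric Brownian motion with a constant purchase price.

The difficulty is that the owner reacts. A distant date matters little to an owner who is close to switching, so exchanging a ban for an earlier date raises her threshold at all preceding times. These thresholds are not explicit. We work in discrete time and bound the total effect of their displacement by a telescoping integration by parts. A backward induction then shows that the earlier date outweighs it. No regularity of the continuous-time free boundary is required.

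\vspace{0.25cm}

\emph{Related literature.} In the language of mechanism design, a ban is money burning and a phase-out date is a cap. Conditions under which caps or rationing outperform money burning are known when the agent learns her type once; see \cite{AWA}, \cite{HR} and especially \cite{AB}. Cases in which money burning is optimal appear in \cite{AE}. These papers are the closest antecedents of our result, and hazard-rate conditions like ours play a central role in this literature. Dynamic delegation with a fixed private type is studied in \cite{GMM} and \cite{Guo}, and with private learning about a fixed state in \cite{EZ}.

Kruse and Strack \cite{KS15,KS19} describe the stopping rules for a privately observed Markov process that time-dependent transfers can implement. In \cite{HTZ} and \cite{DPTT} a principal optimizes stopping payments that may depend on the underlying noise. Subsidies and a ban on producing gasoline vehicles are compared in an aggregate transition model in \cite{HMY}. We know of no earlier result that ranks a deadline against all schedules of wasteful penalties when the agent's information is a diffusion on which the policy cannot be conditioned.

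The preservation of single crossing in Lemma \ref{crossing} is classical in total positivity and the theory of stochastic orders \cite{Karlin,SS}. The factor $e^{-bt}$ behind the rate $\rho+b$ is the impulse response of dynamic mechanism design \cite{PST}.

\vspace{0.25cm}

Section \ref{setting} sets up the problem and states the theorems. Section \ref{case} applies them to the calibration of \cite{FFRS}, Section \ref{policy} treats welfare, and Section \ref{concl} concludes. Appendix \ref{AppA} contains auxiliary facts, and Appendices \ref{AppB}--\ref{AppD} prove the theorems.

\section{Problem formulation and Solution}\label{setting}

\subsection{Problem Formulation}

The opportunity cost of driving one unit of distance on fossil fuel follows
\begin{equation}\label{SDE}
dX_t=(a-bX_t)\,dt+\sigma\,dW_t,\qquad a\in\mathbb R,\quad b\ge0,\quad\sigma>0 .
\end{equation}
The initial value $X_0$ is integrable, independent of the Brownian motion $W$, and has distribution function $F$. The filtration $(\cF_t)$ is the usual augmentation of the one generated by $W$, $X_0$ and an independent standard normal variable $\eta$ known at time $0$. The variable $\eta$ serves only for a smoothing in Appendix \ref{AppB}.

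The owner drives $\ell>0$ units per year and discounts at rate $\rho>0$. The price of the electric vehicle is a positive, bounded, continuous function $I(t)$. A \emph{policy} is a deterministic triple $\pi=(K,B,T)$ of the following kind.
\begin{itemize}
\item $K(t)$ is the present value of the incentive paid for a switch at time $t$. The function $K:[0,\infty]\to[0,\infty)$ is nonincreasing and left-continuous, with $K(\infty)=0$.
\item $B(t)$ is the expected present value of the cost of the bans before $t$. The function $B:[0,\infty]\to[0,\infty)$ is nondecreasing and left-continuous, with $B(0)=0$.
\item $T\in[0,\infty]$ is the phase-out date, by which the owner must have switched.
\end{itemize}
If each ban costs $c$ and bans arrive as an independent Poisson process of intensity $\lambda(t)$, then compensation gives $B(t)=c\int_0^te^{-\rho s}\lambda(s)\,ds$. The policies of \cite{FFRS} have constant $\lambda$, $K(t)=ke^{-\rho t}$ and $T=\infty$. We call a policy \emph{ban-free} if $B=0$.

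The owner's minimal cost is
\begin{equation}\label{V}
V(\pi):=\inf_{\tau\le T}\E\Big[\int_0^\tau e^{-\rho t}\ell X_t\,dt+B(\tau)+e^{-\rho\tau}I(\tau)-K(\tau)\Big],
\end{equation}
where $\tau$ is a stopping time and $e^{-\rho\tau}I(\tau):=0$ on $\{\tau=\infty\}$. She switches at the smallest optimal time $\tau^\pi$, which exists by Lemma \ref{stopping}. Expected public spending and expected emissions, the latter discounted at rate $r\ge0$, are
\[
G(\pi):=\E[K(\tau^\pi)],\qquad \cE_r(\pi):=\E\Big[\int_0^{\tau^\pi}e^{-rt}dt\Big].
\]
In particular, $\cE_0(\pi)$ is the expected switching time. We say that $\tilde\pi$ \emph{dominates $\pi$ at rate $r$} if none of $V$, $G$ and $\cE_r$ is larger under $\tilde\pi$. The dominance is \emph{strict} if one of them is smaller.

\begin{remark}
The expectations may also be read as averages over a population of owners. The function $F$ is log-concave if $X_0$ is deterministic, if it is lognormal, or if it has a log-concave density, such as the stationary density of \eqref{SDE} when $b>0$.
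\end{remark}

\subsection{Problem solution}

For $t\ge0$ set
\[
\Theta_\pi(t):=\int_t^\infty e^{-(\rho+b)s}\,\PP(\tau^\pi>s)\,ds .
\]
The following theorem is proved in Appendix \ref{AppB}.

\begin{thm}\label{main}
Let $F$ be log-concave and let $\pi=(K,B,T)$ be any policy. There is a date $\tilde T\le T$ such that the ban-free policy
\[
\tilde\pi:=\big((K-B)^+,\,0,\,\tilde T\big)
\]
has the following properties.
\begin{itemize}
\item[(a)] $V(\tilde\pi)=V(\pi)$.
\item[(b)] $G(\tilde\pi)\le G(\pi)-\E[(K\wedge B)(\tau^\pi)]$.
\item[(c)] $\Theta_{\tilde\pi}(t)\le\Theta_\pi(t)$ for every $t\ge0$.
\end{itemize}
Consequently $\tilde\pi$ dominates $\pi$ at every rate $r\in[0,\rho+b]$, and for these rates
\begin{equation}\label{gain}
\cE_r(\pi)\ge\cE_r(\tilde\pi)+\int_{\tilde T}^\infty e^{-rs}\big(1-e^{-(\rho+b-r)(s-\tilde T)}\big)\PP(\tau^\pi>s)\,ds .
\end{equation}
The dominance is strict if $r<\rho+b$ and $\E[B(\tau^\pi)]>0$.
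\end{thm}

The new policy does not depend on $r$. Its date solves the monotone scalar equation (a), and by Lemma \ref{stopping} all solutions induce the same switching time. The next theorem, proved in Appendix \ref{AppC}, shows what happens outside the hypotheses.

\begin{thm}\label{sharp}
Fix $a$, $b$, $\rho$ and $\ell$.
\begin{itemize}
\item[(a)] Suppose that $F$ is not log-concave, and let $r\ge0$. There are a volatility $\sigma>0$, a price path $I$ and a policy $(0,B,T)$ that no ban-free policy dominates at rate $r$.
\item[(b)] Let $\sigma>0$, let $I$ be constant, and let $r>\rho+b$. There is a log-concave $F$ for which policies $\pi=(0,B,T)$ with $\E[B(\tau^\pi)]>0$ exist, and none of them is dominated at rate $r$ by a ban-free policy.
\end{itemize}
\end{thm}

A policymaker might hope to do better by letting owners sort themselves, for instance by offering a later date in exchange for more bans. A \emph{menu scheme} consists of dates $0\le s_1<\dots<s_k<\infty$, finite sets of options $O_1,\dots,O_k$, and a policy $(0,B^o,T^o)$ for each $o\in O_1\times\dots\times O_k$. The owner chooses an $\cF_{s_j}$-measurable option $o_j$ for each $j$, and a stopping time $\tau\le T^o$. She minimizes the expectation in \eqref{V} with $K=0$ and $B=B^o$. The numbers of dates and options are arbitrary. The following is proved in Appendix \ref{AppD}.

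\begin{thm}\label{menu}
Let $(o,\tau)$ be an optimal strategy in a menu scheme. In each of the two cases below there is a policy $\tilde\pi=(0,0,\tilde T)$ that gives the owner the same expected cost and satisfies the stated inequality.
\begin{itemize}
\item[(a)] If $X$ solves \eqref{SDE} and $F$ is log-concave, then
\[
\cE_{\rho+b}(\tilde\pi)\le\E\Big[\int_0^\tau e^{-(\rho+b)t}dt\Big].
\]
\item[(b)] Suppose instead that $dX_t=\mu X_tdt+\sigma X_tdW_t$ with $\mu<\rho$, that $I$ is constant, that $X_0>0$ is integrable, and that $\log X_0$ has a log-concave distribution function. Then
\[
\cE_\rho(\tilde\pi)\le\E\Big[\int_0^\tau e^{-\rho t}dt\Big]-\frac{\E[B^o(\tau)]}{\rho I}.
\]
\end{itemize}
\end{thm}

\section{A case study with mean-reverting dynamics}\label{case}

Consider the setting of \cite{FFRS}, with $b>0$, positive constants $I$, $k$, $\lambda$, $c$, and no phase-out date. The owner switches when $X$ first reaches a threshold $x^*$. Let $X_0=x<x^*$. The policy of Theorem \ref{main} pays the nominal incentive
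\[
\tilde k(t)=\Big(k-\frac{\lambda c}{\rho}\big(e^{\rho t}-1\big)\Big)^+,
\]
which falls from $k$ to zero at the time
\[
t^*=\frac1\rho\log\Big(1+\frac{\rho k}{\lambda c}\Big).
\]

The hitting time $\tau^\pi$ is positive and finite, so by (b) public spending falls strictly. It also exceeds $t^*$ with positive probability. By Step 7 of Appendix \ref{AppB}, the date $\tilde T$ is therefore finite and the expected switching time falls strictly.

The calibration in \cite{FFRS} has $\rho=0.05$, $b=0.5941$, $k=6000$ and $c=150$, together with the regional frequencies below.

\begin{center}
\begin{tabular}{lcccc}
 & Lombardy & Veneto & Piedmont & Emilia Romagna\\ \hline
$\lambda$ (bans per year) & 7.2720 & 7.4615 & 6.4615 & 9.3300\\
$t^*$ (years) & 4.86 & 4.75 & 5.39 & 3.88
\end{tabular}
\end{center}

\noindent Here the dominance holds at every social discount rate up to $\rho+b=0.6441$ per year. With $b=0$, the guaranteed range would end at $0.05$.

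\section{Environmental policy implications}\label{policy}

Let $\chi\ge0$ be the excess cost of raising public funds and $w>0$ the yearly damage caused by a fossil-fueled vehicle. The social cost of a policy is
\[
\mathcal W(\pi):=V(\pi)+(1+\chi)G(\pi)+w\,\cE_r(\pi).
\]

\begin{cor}\label{welfare}
Let $F$ be log-concave and $0\le r<\rho+b$.
\begin{itemize}
\item[(a)] The infimum of $\mathcal W$ over all policies equals its infimum over ban-free policies. Every minimizer satisfies $B(\tau^\pi)=0$ almost surely.
\item[(b)] If $\pi$ minimizes $\mathcal W$ among ban-free policies, then $\PP(K(\tau^\pi)>0)\le1/(1+\chi)$.
\end{itemize}
\end{cor}

\begin{proof}
Part (a) follows from Theorem \ref{main}. For (b) we may assume $K(0)>0$. For $0<\varepsilon<K(0)$ consider the policy $((K-\varepsilon)^+,(\varepsilon-K)^+,T)$. It adds $\varepsilon$ to the cost of every stopping time, so it induces the same switching time. It lowers spending by $\E[K(\tau^\pi)\wedge\varepsilon]$. By (a), $\pi$ is optimal among all policies, and hence $(1+\chi)\E[K(\tau^\pi)\wedge\varepsilon]\le\varepsilon$. Divide by $\varepsilon$ and let $\varepsilon\downarrow0$.
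\end{proof}

\emph{Policymaker implications.} Under these hypotheses the policymaker needs only an incentive and a date, which may be infinite. An optimal incentive reaches at most a fraction $1/(1+\chi)$ of the owners. The equality of the two infima persists if the cost or the frequency of bans differs across owners, independently of $X$. Indeed, the social cost of each group is at least the ban-free infimum, and that infimum is the same for all groups.

\section{Conclusions}\label{concl}

With Ornstein--Uhlenbeck costs, a log-concave $F$ and a social discount rate below $\rho+b$, traffic bans are an inefficient way to promote adoption. A shorter incentive combined with a phase-out date does better at the same expected cost to the owner.

The result concerns adoption only. As in the owner's problem of \cite{FFRS}, a ban enters only as a cost, so bans justified by their immediate effect on air quality are not assessed. The phase-out date ends the use of fossil-fueled vehicles, not only their sale, and it must be credible. Costs are equal on average, and individual owners may lose. We have not treated randomized dates, random bans that owners can forecast, or menus at rates below $\rho+b$. The existence and shape of an optimal incentive schedule also remain open.

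\appendix

\section{Facts on the stopping problem and on single crossing}\label{AppA}

Set
\[
Z_t:=X_0+\sigma\int_0^te^{bs}dW_s,\qquad\gamma(t):=\ell e^{-(\rho+b)t}.
\]
Then $\E\int_0^\infty\gamma|Z|\,dt<\infty$, and $\ell e^{-\rho t}X_t-\gamma(t)Z_t$ is deterministic and integrable. The expectation in \eqref{V} therefore equals $I(0)-K(0)-J_P(\tau)$, where
\begin{equation}\label{J}
J_P(\tau):=-\E\Big[\int_0^\tau\gamma(t)Z_t\,dt+H(\tau)+P(\tau)\Big],\qquad P:=K(0)-K+B,
\end{equation}
and
\[
H(t):=\int_0^t\big(\ell e^{-\rho s}X_s-\gamma(s)Z_s\big)ds+e^{-\rho t}I(t)-I(0).
\]
The function $H$ is deterministic, continuous on $[0,\infty]$, and independent of $\sigma$ and $X_0$. The function $P$ is bounded, nondecreasing and left-continuous. Both vanish at $0$. Put $v(P,T):=\sup_{\tau\le T}J_P(\tau)\ge0$.

\begin{lem}\label{stopping}
\begin{itemize}
\item[(i)] If $\tau_n\le T$ and $\sum_n(v(P,T)-J_P(\tau_n))<\infty$, then $\liminf\tau_n$ and $\limsup\tau_n$ are optimal. There is a smallest optimal time, and it is nondecreasing in $T$. If the optimal time is unique, every maximizing sequence has a subsequence converging to it almost surely.
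\item[(ii)] If $T\le T'$ and $\tau\le T'$, then
\[
J_P(\tau)-J_P(\tau\wedge T)\le\E\int_T^{T'}\gamma|Z|\,dt+\operatorname{osc}_{[T,T']}H .
\]
Hence the nondecreasing function $v(P,\cdot)$ is continuous on $[0,\infty]$.
\item[(iii)] If $F$ is log-concave and $v(P,T)>0$, the optimal time is almost surely unique.
\end{itemize}
Parts (i) and (ii) also hold for $\sigma=0$.
\end{lem}

\begin{proof}
(i) The pathwise payoff is upper semicontinuous in $\tau\in[0,\infty]$ and is bounded by an integrable variable. By Fatou's lemma, $J_P$ is upper semicontinuous under almost sure convergence. Moreover,
\begin{equation}\label{modular}
J_P(\tau\vee\tau')+J_P(\tau\wedge\tau')=J_P(\tau)+J_P(\tau').
\end{equation}
Thus the regret $v-J_P$ of a countable maximum or minimum is at most the sum of the regrets. This gives the first and last assertions. Optimal times are closed under minima and monotone limits, so their essential infimum is optimal. If $\tau$ and $\tau'$ are the smallest optimal times for $T\le T'$, then \eqref{modular} makes $\tau\wedge\tau'$ optimal for $T$. Hence $\tau\le\tau'$.

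(ii) This holds because $P$ is nondecreasing.

(iii) Let $u_s(z)$ be the value of the problem restarted at time $s<T$ from $Z_s=z$. It is a supremum of nonincreasing affine functions of $z$, hence convex and nonincreasing. Let $\tau$ be optimal. By the Markov property, its conditional payoff from time $s$ on equals $u_s(Z_s)$ on $\{\tau\ge s\}$. Using the same $\tau$ after shifting $Z$ by $y$ gives, on that event,
\[
u_s(Z_s+y)\ge u_s(Z_s)-y\,\E\Big[\int_s^\tau\gamma\,dt\,\Big|\,\cF_s\Big].
\]
Therefore, on $\{\tau\ge s\}$ and wherever $u_s$ is differentiable at $Z_s$,
\begin{equation}\label{envelope}
\E\Big[\int_s^\tau\gamma\,dt\,\Big|\,\cF_s\Big]=-u_s'(Z_s).
\end{equation}

Now let $\tau$ be the smallest optimal time and $\tau'$ any other. The function $u_s$ has at most countably many kinks, and $Z_s$ has a density for $s>0$. So \eqref{envelope} at rational $s>0$ gives $\tau=\tau'$ on $\{\tau>0\}$. A log-concave $F$ can have an atom only at the left end $x_0$ of its support, so \eqref{envelope} at $s=0$ gives $\tau=\tau'$ on $\{X_0\ne x_0\}$. If $x_0$ is an atom, then $u_0(x_0)\ge\E u_0(X_0)=v(P,T)>0$, and so $\tau>0$ on $\{X_0=x_0\}$.
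\end{proof}

Let $\cS$ be the class of Borel functions $g:\mathbb R\to\mathbb R$ of at most linear growth whose negative part $g^-$ is nonincreasing. It contains the nondecreasing functions of linear growth. It is stable under adding a nonnegative constant and under multiplying by $\one_{(-\infty,\beta)}$.

\begin{lem}\label{crossing}
Let $g\in\cS$, and let $Y$ have a log-concave distribution function. Assume that $Y$ is integrable or that $g$ is bounded. If $\E g(Y)\ge0$, then $\E g(Y+\varepsilon)\ge0$ for every $\varepsilon>0$. Moreover, convolution with a Gaussian density preserves $\cS$.
\end{lem}

\begin{proof}
The ratio $\PP(Y\le y-\varepsilon)/\PP(Y\le y)$, with $0/0:=0$, is nondecreasing in $y$. It is the distribution function of a variable $Y'$ with values in $[-\infty,\infty)$, which we take independent of $Y$. Then $Y+\varepsilon$ has the law of $Y\vee Y'$. If $g(y)\ge0$, then $g(Y\vee y)\ge0$. If $g(y)<0$ or $y=-\infty$, then $g(Y\vee y)\ge g(Y)$. In all cases $\E g(Y\vee y)\ge0$, and the first claim follows by conditioning on $Y'$.

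For the second claim let $\bar g(z)=\E g(z+Y)$ with $Y$ Gaussian. The first claim, applied to $g+\bar g^-(z)$ and $z+Y$, gives $\bar g(z+\varepsilon)\ge-\bar g^-(z)$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{AppB}

\begin{proof}
Steps 1--5 prove a discrete version of the theorem, and Steps 6--7 pass to the limit.

\vspace{0.25cm}

\emph{Step 1. A discrete model.} Let $Y_0,\dots,Y_N$ be a random walk with independent, centered, nondegenerate Gaussian increments. Assume that $Y_0$ is integrable, with a log-concave distribution function and a positive continuous density. Keeping the old vehicle during period $i$ costs $f_i(Y_i)$, where $f_i(z)=\gamma_iz+d_i$ and $\gamma_i>0$. It causes emissions $\varphi_i\ge0$, and we assume that
\begin{equation}\label{ratio}
i\mapsto\varphi_i/\gamma_i\quad\text{is nondecreasing.}
\end{equation}
The owner must switch after period $N$. Her continuation values are
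\[
U_N=-f_N,\qquad U_i(z)=-f_i(z)+\E[U_{i+1}^+(Y_{i+1})\mid Y_i=z].
\]
Since $U_i'\le-\gamma_i$, the function $U_i$ has a unique zero $\beta_i$. It is optimal to switch at the first $i$ with $Y_i\ge\beta_i$. Define
\begin{align*}
\cT_ig(z)&:=\E[g(Y_{i+1});\,Y_{i+1}<\beta_{i+1}\mid Y_i=z],\\
m_i[g]&:=\E[g(Y_i);\,Y_0<\beta_0,\dots,Y_i<\beta_i].
\end{align*}
Let $S_i:=m_i[1]>0$, and let $p_i>0$ be the left limit at $\beta_i$ of the density of $m_i$. The value and the emissions are
\[
\mathsf v=m_0[U_0],\qquad\mathsf e=\sum_{i=0}^N\varphi_iS_i .
\]

We have $m_i[\cT_ig]=m_{i+1}[g]$. The operator $\cT_i$ preserves $\cS$, by Lemma \ref{crossing}, and it preserves the nonnegative nonincreasing functions. If $n_i$ is the density of $Y_{i+1}-Y_i$, then $\cT_ig(z)=\int_{-\infty}^{\beta_{i+1}-z}g(z+y)n_i(y)\,dy$. For $g\in C^1$ with bounded derivative, differentiation gives
\begin{equation}\label{parts}
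m_i[(\cT_ig)']=m_{i+1}[g']-p_{i+1}g(\beta_{i+1}).
\end{equation}

\vspace{0.25cm}

\emph{Step 2. A bound on the boundary terms.} Let $g_j\in\cS$ be $C^1$ with bounded derivative, and suppose that $m_j[g_j]=0$. Set $g_i:=\cT_ig_{i+1}$ for $i<j$. We claim that
\begin{equation}\label{key}
g_i(\beta_i)\ge0\quad(i\le j),\qquad\sum_{i\le j}p_ig_i(\beta_i)\le m_j[g_j'].
\end{equation}
Each $g_i$ lies in $\cS$ and satisfies $m_i[g_i]=0$. If $g_i(\beta_i)<0$, then $g_i<0$ on $(-\infty,\beta_i]$, which is impossible.

By Lemma \ref{crossing}, the function $\varepsilon\mapsto\E[g_0(Y_0+\varepsilon);Y_0+\varepsilon<\beta_0]$, which vanishes at $0$, is nonnegative for $\varepsilon>0$. Its derivative at $0$ is $m_0[g_0']-p_0g_0(\beta_0)$, which is thus nonnegative. Summing \eqref{parts} gives
\[
m_j[g_j']=m_0[g_0']+\sum_{1\le i\le j}p_ig_i(\beta_i),
\]
and \eqref{key} follows.

\vspace{0.25cm}

\emph{Step 3. The effect of the last period.} Set $R_N=\gamma_N$, $A_N=\varphi_N$, $D_N=-f_N$, and for $i<N$
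\[
R_i=\gamma_i+\cT_iR_{i+1},\qquad A_i=\varphi_i+\cT_iA_{i+1},\qquad D_i=\cT_iD_{i+1}.
\]
Here $R_i=-U_i'$. For an owner who continues at $i$, $A_i$ is her expected remaining emissions and $D_i$ her expected gain from the last period. Each $D_i$ is nonincreasing, $D_i>0$ for $i<N$, and $D_N(\beta_N)=0$.

For every $y\ge0$,
\begin{equation}\label{inS}
yR_i-D_i\in\cS,\qquad yR_i-A_i\in\cS .
\end{equation}
Both statements are clear for $i=N$. The first propagates backward because $yR_i-D_i=y\gamma_i+\cT_i(yR_{i+1}-D_{i+1})$. The second propagates in the same way when $y\gamma_i\ge\varphi_i$. When $y\gamma_i<\varphi_i$, assumption \eqref{ratio} gives $y\gamma_k<\varphi_k$ for all $k\ge i$, so $yR_i-A_i$ is negative and nondecreasing.

By \eqref{inS}, the ratios $A_i/R_i$ and $D_i/R_i$ are nonincreasing in $z$. Put
\[
\xi_i:=\frac{A_i(\beta_i)}{R_i(\beta_i)},\qquad
\alpha_i:=\frac{m_i[A_i]}{m_i[R_i]}=\frac{\sum_{k\ge i}\varphi_kS_k}{\sum_{k\ge i}\gamma_kS_k}.
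\]
Since $m_i$ is carried by $(-\infty,\beta_i)$, and by \eqref{ratio},
\begin{equation}\label{xialpha}
0\le\xi_i\le\alpha_i\le\alpha_j\qquad(i\le j).
\end{equation}

Write $\hat R_i:=m_i[-R_i']$, $\hat A_i:=m_i[-A_i']$, $\hat D_i:=m_i[-D_i']$, and
\[
M_i:=\varphi_NS_N+\sum_{k>i}p_k\xi_kD_k(\beta_k).
\]
The aim of this step is the inequality
\begin{equation}\label{M}
M_i\ge\alpha_i\hat D_i\qquad(0\le i\le N).
\end{equation}
For $i=N$ it is an equality, as $\hat D_N=\gamma_NS_N$. By \eqref{parts} and the definition of $M_i$,
\begin{equation}\label{rec}
\begin{aligned}
\hat R_{i-1}&=\hat R_i+p_iR_i(\beta_i),&\hat A_{i-1}&=\hat A_i+\xi_i\,p_iR_i(\beta_i),\\
\hat D_{i-1}&=\hat D_i+p_iD_i(\beta_i),&M_{i-1}&=M_i+\xi_i\,p_iD_i(\beta_i).
\end{aligned}
\end{equation}
In particular $\hat R_i>0$ and $\hat D_i>0$ for $i<N$. Step 2, applied to $\alpha_iR_i-A_i$, gives $\hat A_i\ge\alpha_i\hat R_i$. It therefore suffices to prove that
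\begin{equation}\label{ind}
M_i/\hat D_i\ge\hat A_i/\hat R_i\qquad(i<N).
\end{equation}

For $i=N-1$ both sides equal $\varphi_N/\gamma_N$. Assume \eqref{ind} for some $1\le i<N$, and let $y=D_i(\beta_i)/R_i(\beta_i)>0$. The function $yR_i-D_i$ belongs to $\cS$ and is nonpositive on $(-\infty,\beta_i]$. It is therefore nondecreasing there, so $\hat D_i\ge y\hat R_i$. This means that
\[
\omega:=\frac{p_iD_i(\beta_i)}{\hat D_{i-1}}\le\frac{p_iR_i(\beta_i)}{\hat R_{i-1}}=:\omega'.
\]
Using \eqref{rec} and $\xi_i\le\alpha_i\le\hat A_i/\hat R_i\le M_i/\hat D_i$, we obtain
\[
\frac{M_{i-1}}{\hat D_{i-1}}=(1-\omega)\frac{M_i}{\hat D_i}+\omega\xi_i
\ge(1-\omega')\frac{\hat A_i}{\hat R_i}+\omega'\xi_i=\frac{\hat A_{i-1}}{\hat R_{i-1}}.
\]
This proves \eqref{ind}, and hence \eqref{M}.

\vspace{0.25cm}

\emph{Step 4. Exchanging one ban for a shorter last period.} By backward induction and the implicit function theorem, $U_i$, $\beta_i$, $\mathsf v$ and $\mathsf e$ are $C^1$ in the coefficients $(\gamma_i,d_i,\varphi_i)_{i\le N}$. Let a dot denote a directional derivative in these coefficients. Since $U_i(\beta_i)=0$ and $\partial\mathsf e/\partial\beta_i=p_iA_i(\beta_i)$, we have $\dot U_N=-\dot f_N$ and
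\begin{gather*}
\dot U_i=-\dot f_i+\cT_i\dot U_{i+1},\qquad
\dot\beta_i=\frac{\dot U_i(\beta_i)}{R_i(\beta_i)},\\
\dot{\mathsf v}=m_0[\dot U_0],\qquad
\dot{\mathsf e}=\sum_ip_i\xi_i\dot U_i(\beta_i)+\sum_i\dot\varphi_iS_i .
\end{gather*}

Fix $j\le N$ and let $\kappa:=S_j/m_j[D_j]>0$. Define \emph{move $j$} as lowering $d_j$ at unit speed while scaling $(\gamma_N,d_N,\varphi_N)$ down at relative speed $\kappa$. Along this move, $\dot U_i=-\kappa D_i$ for $i>j$. For $i\le j$ we have $\dot U_i=g_i$, where $g_j=1-\kappa D_j$ and $g_i=\cT_ig_{i+1}$.

The function $g_j$ is nondecreasing, with $m_j[g_j]=0$ and $m_j[g_j']=\kappa\hat D_j$. So \eqref{key} gives
\begin{equation}\label{move1}
\dot{\mathsf v}=0,\qquad\dot\beta_i\ge0\quad(i\le j),
\end{equation}
and \eqref{key}, \eqref{xialpha} and \eqref{M} give
\begin{equation}\label{move2}
\dot{\mathsf e}=\sum_{i\le j}p_i\xi_ig_i(\beta_i)-\kappa M_j\le\kappa\big(\alpha_j\hat D_j-M_j\big)\le0 .
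\end{equation}

\vspace{0.25cm}

\emph{Step 5. Removing all bans.} Take periods $0,\dots,n-1$ with costs $f_i+\theta\Delta_i$, where $\Delta_i\ge0$ and $\theta\in[0,1]$. For an integer $0\le N<n$ and $s\in(N,N+1]$, let \emph{model $(\theta,s)$} consist of periods $0,\dots,N$, with the cost and the emissions of period $N$ multiplied by $s-N$. Condition \eqref{ratio} is unaffected. Denote the value and the emissions of this model by $\mathsf v(\theta,s)$ and $\mathsf e(\theta,s)$, and set $\mathsf v(\theta,0)=0$.

As $s\downarrow N$, the contribution of period $N$ vanishes. Hence $\mathsf v$, $\mathsf e$, and each $\beta_i$ on $\{s>i\}$, are continuous in $(\theta,s)$. The value is nonincreasing in $\theta$. It is strictly increasing in $s$, since $\partial_s\mathsf v=m_N[D_N]/(s-N)>0$. The equation
\[
\mathsf v(\theta,s(\theta))=\mathsf v(1,n)
\]
therefore defines a continuous nondecreasing function $s:[0,1]\to(0,n]$ with $s(1)=n$.

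On each interval of $\theta$ where $s(\theta)\in(N,N+1]$, this function is $C^1$. Lowering $\theta$ along the curve lowers the constant terms of the periods $j\le N$ with $\Delta_j>0$. It also rescales the last period at the unique speed that keeps $\mathsf v$ fixed. The direction of motion is thus a nonnegative combination of the corresponding moves $j$. By \eqref{move2} and continuity,
\begin{equation}\label{disc}
\mathsf e(0,s(0))\le\mathsf e(1,n).
\end{equation}

From now on let $N$ be given by $s(0)\in(N,N+1]$. Let $\nu\le n$ and $\tilde\nu\le N+1$ be the optimal switching indices in the models $(1,n)$ and $(0,s(0))$. If all $\Delta_j$ vanish, then $\tilde\nu=\nu$. Otherwise let $j_0$ be the first index with $\Delta_{j_0}>0$. We have $\mathsf v(\theta,j_0)=\mathsf v(1,j_0)<\mathsf v(1,n)$, so $s(\theta)>j_0$ for all $\theta$. By \eqref{move1}, the thresholds $\beta_0,\dots,\beta_{j_0}$ do not fall as $\theta$ decreases. Consequently
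\begin{equation}\label{later}
\nu\le\tilde\nu\quad\text{on }\{\tilde\nu\le j_0\}.
\end{equation}

\vspace{0.25cm}

\emph{Step 6. Passage to continuous time.} Set
\[
\tilde K:=(K-B)^+,\qquad\tilde P:=K(0)-\tilde K,\qquad Q:=(B-K)^+.
\]
Then $\tilde K(0)=K(0)$ and $P=\tilde P+Q$, and both summands are nondecreasing. Let $v:=v(P,T)$. If $v=0$, then $\tau^\pi=0$, and $\tilde T=0$ satisfies (a)--(c). Assume from now on that $v>0$.

For $\varepsilon\downarrow0$ choose partitions $0=t_0<\dots<t_n=T$ whose mesh tends to zero in a metric of the compact interval $[0,\infty]$. We also require that $P$ oscillates by at most $\varepsilon$ on each $(t_i,t_{i+1}]$. This is possible because $P$ is bounded, monotone and left-continuous.

Put $Y_i:=Z_{t_i}+\varepsilon\eta$ for $i<n$. The distribution function of $Y_0$ is log-concave, because a convolution of log-concave functions is log-concave \cite{Prekopa}. Let $d_i$ and $\Delta_i$ be the increments of $H+\tilde P$ and of $Q$ from $t_i$ to $t_{i+1}$. For a fixed $t\ge0$ let
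\[
\gamma_i:=\int_{t_i}^{t_{i+1}}\gamma(s)\,ds,\qquad\varphi_i:=\int_{t_i}^{t_{i+1}}\gamma(s)\one_{\{s\ge t\}}\,ds .
\]
Then \eqref{ratio} holds and Step 5 applies. The objects $N$, $\nu$ and $\tilde\nu$ do not depend on $t$.

Rounding a stopping time up to the grid changes $J_P$ and $J_{\tilde P}$ by $o(1)$, uniformly in the stopping time. Since $Z$ is a martingale, the payoff of a grid-valued time differs from its discrete payoff by $O(\varepsilon)$. Hence $\mathsf v(1,n)=v+o(1)$ and $J_P(t_\nu)\to v$. Likewise $\mathsf v(0,i)=v(\tilde P,t_i)+o(1)$ uniformly in $i$. It follows that
\[
v(\tilde P,t_N)-o(1)\le v\le v(\tilde P,t_{N+1})+o(1).
\]
Along a subsequence, $t_N$ and $t_{N+1}$ converge to some $\tilde T\le T$. Lemma \ref{stopping}(ii) gives $v(\tilde P,\tilde T)=v$, which is (a).

The owner enters the last period only when its cost is negative. Restoring that period to full size can thus only raise the payoff of $\tilde\nu$, so
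\begin{equation}\label{near}
J_{\tilde P}(t_{\tilde\nu})\ge v-o(1).
\end{equation}
By Lemma \ref{stopping}(ii), the times $t_{\tilde\nu}\wedge\tilde T$ form a maximizing sequence for $v(\tilde P,\tilde T)$. By parts (i) and (iii) of that lemma, along a further subsequence,
\[
t_\nu\to\tau^\pi\quad\text{and}\quad t_{\tilde\nu}\to\tau^{\tilde\pi}\qquad\text{almost surely.}
\]
Since $\varphi_N\to0$, the two sides of \eqref{disc} converge to $\ell\,\Theta_{\tilde\pi}(t)$ and $\ell\,\Theta_\pi(t)$. This proves (c).

For (b), note that $\tilde K(t_{\tilde\nu})\le\tilde K(t_\nu)$. This is trivial if all $\Delta_j$ vanish. Otherwise it follows from \eqref{later}, because $Q(t_{j_0+1})>0$ forces $\tilde K(t_{j_0+1})=0$. Upper semicontinuity gives $\limsup\E\tilde K(t_\nu)\le\E\tilde K(\tau^\pi)$.

In \eqref{near} we have $v=J_{\tilde P}(\tau^{\tilde\pi})$, and the terms of $J_{\tilde P}(t_{\tilde\nu})$ other than $\E\tilde K(t_{\tilde\nu})$ converge by dominated convergence. Hence $\liminf\E\tilde K(t_{\tilde\nu})\ge\E\tilde K(\tau^{\tilde\pi})$. We conclude that
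\[
G(\tilde\pi)\le\E\tilde K(\tau^\pi)=G(\pi)-\E[(K\wedge B)(\tau^\pi)].
\]

\vspace{0.25cm}

\emph{Step 7. Other discount rates and strictness.} Let $\vartheta:=\rho+b-r$. By Fubini's theorem, for every policy and every $r\ge0$,
\begin{equation}\label{fubini}
\cE_r(\pi)=\Theta_\pi(0)+\vartheta\int_0^\infty e^{\vartheta t}\Theta_\pi(t)\,dt .
\end{equation}
For $\vartheta\ge0$, use (c) on $[0,\tilde T]$ and $\Theta_{\tilde\pi}=0$ on $[\tilde T,\infty)$. The remaining term $\vartheta\int_{\tilde T}^\infty e^{\vartheta t}\Theta_\pi(t)\,dt$ is the integral in \eqref{gain}.

Finally let $\vartheta>0$ and $\E B(\tau^\pi)>0$. Since $B=K\wedge B+Q$, either (b) gives $G(\tilde\pi)<G(\pi)$, or $\E Q(\tau^\pi)>0$. Whenever the latter holds,
\[
J_{\tilde P}(\tau^\pi)=v+\E Q(\tau^\pi)>v(\tilde P,\tilde T),
\]
so $\PP(\tau^\pi>\tilde T)>0$. Then $\tilde T$ and $\cE_r(\tilde\pi)$ are finite, and the integral in \eqref{gain} is positive.
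\end{proof}

\section{Proof of Theorem \ref{sharp}}\label{AppC}

\begin{proof}
\emph{Step 1. Reduction to pure dates.} Suppose that $(K',0,T')$ dominates a policy with no incentive. Then $K'$ vanishes almost surely at the induced switching time. That time is therefore also optimal for $(0,0,T')$, at the same cost. Hence $(0,0,T')$ dominates as well, and it suffices to exclude policies of this form.

\vspace{0.25cm}

\emph{Step 2. Proof of (a).} Let $\Phi(y):=\E(y-X_0)^+=\int_{-\infty}^yF$. If $F\circ\Phi^{-1}$ were concave on $(0,\infty)$, then $F$ would be locally Lipschitz on $\{\Phi>0\}$ with $F'/F$ nonincreasing, and hence log-concave. So there are $y_1<y_2<y_3<y_4$ with $\Phi(y_1)>0$ and
\[
\frac{F(y_2)-F(y_1)}{\Phi(y_2)-\Phi(y_1)}<\frac{F(y_4)-F(y_3)}{\Phi(y_4)-\Phi(y_3)}.
\]
Indeed, non-concavity gives this inequality with $y_2=y_3$. Right-continuity then lets us move the four points slightly to the right, to distinct continuity points of $F$. Choose $q\in(0,1)$ such that
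\begin{equation}\label{q}
\begin{aligned}
q\,[\Phi(y_4)-\Phi(y_3)]&<(1-q)[\Phi(y_2)-\Phi(y_1)],\\
q\,[F(y_4)-F(y_3)]&>(1-q)[F(y_2)-F(y_1)].
\end{aligned}
\end{equation}

First take $\sigma=0$ and $0<T<\infty$. Let $\Gamma:=\int_0^T\gamma$, and measure time by $x=\Gamma^{-1}\int_0^t\gamma\in[0,1]$. Without bans, switching at $x$ has payoff $\Gamma\,(h(x)-xX_0)$, where $h(x)=-H(t)/\Gamma$. Every continuous $h$ with $h(0)=0$ arises from a positive price path, provided $I(0)$ is taken large enough.

Let $h$ have slope $y_4$ on $[0,q]$ and slope $y_1$ on $[q,1-\delta]$. On $[1-\delta,1]$ let it be affine, with $h(1)=qy_4+(1-q)y_2$. Let $\pi=(0,B,T)$, where $B$ lowers the slope on $[0,q]$ from $y_4$ to $y_3$ and is constant afterwards.

Under $\pi$ the owner switches at $x=0$, $q$ or $1$, according as $X_0>y_3$, $y_2<X_0<y_3$ or $X_0<y_2$. The value divided by $\Gamma$, and the mean of $x$ at the switch, are
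\[
q\Phi(y_3)+(1-q)\Phi(y_2)\qquad\text{and}\qquad qF(y_3)+(1-q)F(y_2).
\]
Let $\pi'=(0,0,T')$, where $T'$ corresponds to $x=1-\delta$. Under $\pi'$ the same two quantities are
\[
q\Phi(y_4)+(1-q-\delta)\Phi(y_1)\qquad\text{and}\qquad qF(y_4)+(1-q-\delta)F(y_1).
\]
By \eqref{q}, for small $\delta$ the policy $\pi'$ has a strictly lower value and a strictly larger mean. Fix such a $\delta$. For small $T$ the ratio $e^{-rt}/\gamma(t)$ is as close to $1/\ell$ on $[0,T]$ as we wish. So we can fix $T$ with
\[
V(\pi')>V(\pi),\qquad\cE_r(\pi')>\cE_r(\pi).
\]

Both optimal times are almost surely unique at $\sigma=0$, and a volatility $\sigma$ changes all payoffs by $O(\sigma)$. By Lemma \ref{stopping}(i), both inequalities persist for some $\sigma>0$. A date earlier than $T'$ cannot lower the cost, and a later date cannot lower the emissions. Hence no pure date dominates $\pi$.

\vspace{0.25cm}

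\emph{Step 3. Proof of (b).} With constant $I$ and no intervention, the owner switches at once above a finite threshold $\bar x$; see \cite[Sections 2 and 3]{FFRS}. Take $F(x)=\min(e^{x-\bar x},1)$. Under any policy with $T>0$, owners with very low $X_0$ do not switch at once. So policies with $\E B(\tau^\pi)>0$ exist.

For every policy $\pi=(0,B,T)$, the function $u_0$ of Appendix \ref{AppA} vanishes at $\bar x$. By \eqref{envelope} and integration by parts,
\[
\ell\,\Theta_\pi(0)=-\int_{-\infty}^{\bar x}u_0'(x)e^{x-\bar x}dx=\E u_0(X_0)=I-V(\pi).
\]

Suppose that $\E B(\tau^\pi)>0$, and let $\tilde\pi=(0,0,\tilde T)$ be given by Theorem \ref{main}. Then $\Theta_\pi(0)=\Theta_{\tilde\pi}(0)$ and $\Theta_\pi\ge\Theta_{\tilde\pi}$. The latter inequality is strict near $\tilde T$, by Step 7 of Appendix \ref{AppB}. As $\vartheta<0$, formula \eqref{fubini} gives $\cE_r(\pi)<\cE_r(\tilde\pi)$.

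Now let $\pi'=(0,0,T')$ satisfy $V(\pi')\le V(\pi)$. If $T'\ge\tilde T$, then $\tau^{\pi'}\ge\tau^{\tilde\pi}$ by Lemma \ref{stopping}(i). If $T'<\tilde T$, then $\tau^{\pi'}$ is optimal for $\tilde\pi$, and the same inequality holds. In both cases $\cE_r(\pi')\ge\cE_r(\tilde\pi)>\cE_r(\pi)$.
\end{proof}

\section{Proof of Theorem \ref{menu}}\label{AppD}

\begin{proof}
In case (a) keep $Z$ as in Appendix \ref{AppA}, and in case (b) let $Z=\log X$. In both cases $Z$ has independent Gaussian increments and the running cost increases with $Z$. Parts (i) and (ii) of Lemma \ref{stopping} hold in case (b) with the same proof, with $\ell e^{-\rho t}X_t$ in place of $\gamma(t)Z_t$.

Let $u(z)$ be the owner's value in the scheme when $Z_0=z$, that is, $I(0)$ minus her minimal cost. Let $\tilde u(z)$ be her value under $(0,0,\tilde T)$. These functions have linear growth in case (a) and are bounded in case (b). The function $u$ lies between the values for the dates $0$ and $\infty$. By continuity in the date, we can choose $\tilde T$ with
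\[
\E\tilde u(Z_0)=\E u(Z_0)=:v .
\]

\vspace{0.25cm}

\emph{Step 1. The difference $\tilde u-u$ belongs to $\cS$.} Restrict switching to a finite grid of $[0,\infty]$ that contains $0$, $\infty$, $\tilde T$, and all $s_j$ and $T^o$. The rounding argument in Step 6 of Appendix \ref{AppB} shows that the values converge pointwise along suitable grids. It thus suffices to prove the claim on a grid.

Let $u_i(z,h)$ be the value at $t_i$ of an owner who has not yet switched and whose past choices $h$ allow her to reach $t_i$. We count the other costs from $t_i$ on, but include the whole ban cost $B^o(\tau)$. Let $\tilde u_i(z)$ be the corresponding value for the date $\tilde T$, with $\tilde u_i=0$ for $t_i\ge\tilde T$. We show by backward induction that $(u_i(\cdot,h)-\tilde u_i)^+$ is nonincreasing.

For $t_i\ge\tilde T$ this holds because $u_i(\cdot,h)$ is nonincreasing. For $t_i<\tilde T$ we have $\tilde u_i=\max(0,\tilde U)$, where $\tilde U$ is the value of continuing. Similarly, $u_i(\cdot,h)$ is the maximum of a nonpositive constant and finitely many nonincreasing continuation values $U^{h'}$, one for each choice that permits continuing. Therefore
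\[
(u_i(\cdot,h)-\tilde u_i)^+=\max_{h'}\min\big\{(U^{h'})^+,\,(U^{h'}-\tilde U)^+\big\},
\]
where an empty maximum is zero. The current cost cancels in $\tilde U-U^{h'}$. This difference is a Gaussian convolution of $\tilde u_{i+1}-u_{i+1}(\cdot,h')$, or a constant if $t_{i+1}=\infty$. It lies in $\cS$ by the induction hypothesis and Lemma \ref{crossing}. All terms on the right are thus nonincreasing.

\vspace{0.25cm}

\emph{Step 2. From values to emissions.} Raising $Z_0$ by $\varepsilon>0$ lowers the payoff of a strategy with switching time $\tau'$ by $\varepsilon'L(\tau')$, where
\begin{align*}
\varepsilon'&=\varepsilon,&L(\tau')&=\E\int_0^{\tau'}\gamma(t)\,dt&&\text{in case (a)},\\
\varepsilon'&=e^\varepsilon-1,&L(\tau')&=\E\int_0^{\tau'}e^{-\rho t}\ell X_t\,dt&&\text{in case (b)}.
\end{align*}
Let $\tau_\varepsilon\le\tilde T$ be optimal for $\tilde\pi$ after this shift, and let $J(\tau_\varepsilon)\le v$ be its payoff before the shift. By Step 1 and Lemma \ref{crossing},
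\[
J(\tau_\varepsilon)-\varepsilon'L(\tau_\varepsilon)=\E\tilde u(Z_0+\varepsilon)\ge\E u(Z_0+\varepsilon)\ge v-\varepsilon'L(\tau).
\]
Hence $L(\tau_\varepsilon)\le L(\tau)$ and $v-J(\tau_\varepsilon)\le\varepsilon'L(\tau)$. By Lemma \ref{stopping}(i), the time $\liminf_n\tau_{2^{-n}}$ is optimal for $\tilde\pi$, so it is at least $\tau^{\tilde\pi}$. Fatou's lemma gives $L(\tau^{\tilde\pi})\le L(\tau)$, which proves (a).

In case (b), writing out the common value $v$ for both policies gives
\[
\rho I\,\cE_\rho(\tilde\pi)-L(\tau^{\tilde\pi})=\rho I\,\E\int_0^\tau e^{-\rho t}dt-L(\tau)-\E[B^o(\tau)].
\]
Together with $L(\tau^{\tilde\pi})\le L(\tau)$, this proves (b).
\end{proof}

\end{document}
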